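# The Width Cost of Noise Transmission: Why Noise Prediction Can Need Exponentially More Depth Than Image Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang et al. (2026) show that a rank bottleneck imposes a denoising-error floor on noise prediction. Without a bottleneck, they assume affine recovery of the noisy patch and find that twice the patch dimension $d_p$ is always enough width for an unrestricted representation. We determine the width cost of noise prediction when the representation must be computed by attention layers and arbitrary smooth patchwise maps, with no recovery assumption.

An image predictor of width $w$ converts into a noise predictor of width $d_p+w$ and the same depth. We prove that this conversion is optimal. For a conditional denoising problem solved exactly by an image predictor of width $w$ and depth $L$, an exact noise predictor of width $d_p+w-1$ needs depth $2^{\Omega(L)}$. Here $w$ may be arbitrarily large, although the residual beyond linear denoising has rank at most one. We also give a nearly matching depth–width tradeoff, and an exponential separation for unconditional denoising at every common width from $7$ to $2d_p-5$. Below the depth threshold, the excess risk is at least an inverse power of a bound on the network's weights, activations, and derivatives.

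## 1 Introduction

How much of a Transformer's width does the noise occupy? A noise predictor must deliver the corruption of each patch to its output, and it must also compute the clean image. Reserving $d_p$ coordinates for the first task is always possible. It is less clear that this is necessary. Those coordinates could serve as working memory in the middle of the network, provided that the noise is restored before the end.

Existing error floors come from a linear restriction on the input or output (Zheng et al., 2025; Kang et al., 2026; Kim, 2026), and they vanish once the width reaches $d_p$. Above that width, Kang et al. assume that the noisy patch is an affine function of the final representation. Exact denoising then requires width $d_p+\operatorname{rank}\operatorname{Cov}(R_t)\le 2d_p$, where $R_t$ is the residual beyond linear denoising. This counts what the last layer stores but not what is needed to compute it. They list the recovery assumption, and the benefit of width beyond $2d_p$, among the limitations of their analysis. Appendix B discusses these results and the earlier ideas used in our proofs.

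Counting input dimensions does not settle the question, because in our examples the whole input fits in $d_p+1$ coordinates per patch. Moreover, occupied memory really can be borrowed for polynomial computations (Ben-Or and Cleve, 1992; Cook and Mertz, 2024). For instance, a polynomial value $g(a)$ can be interpolated from values $g(a+s\nu)$, whatever the contamination $\nu$ is. We show that no such device works for sufficiently generic smooth functions, even when the network is tailored to them. This gives three results.

1. **Transmitting the noise costs exactly one patch of width.** Theorem 1 gives a conditional problem whose critical width is $w$ for image prediction and $d_p+w$ for noise prediction. At the critical width, depth $L$ suffices. One coordinate below it, exact denoising needs depth at least $2^{(L-5)/3}$.

2. **Depth replaces width only at an exponential rate.** With $k$ coordinates above $d_p$, depth $(\lceil w/k\rceil-2)^{L-2}$ is necessary. Theorem 2 attains depth $O(Lw/k)^{L+1}$ when $L+3\le k<w$.

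3. **The separation holds at equal width without conditioning.** Theorem 3 and Corollary 4 give image distributions for which image prediction needs depth at most $L^2$, while noise prediction at the same width needs depth $2^{\Omega(L)}$.

The lower bounds also cover velocity prediction and EDM preconditioning. They concern exact denoising and the cost of approaching it, in the sense defined next.

## 2 Problem setup

A clean image $X_1$ has $M$ patches in $\mathbb R^{d_p}$. At a fixed noise level $\sigma_t>0$, we observe $Y_t=X_1+\sigma_t\varepsilon$ with independent standard Gaussian $\varepsilon$. In a *conditional* problem, each patch also carries one uncorrupted scalar $C_m$. The population denoiser is $f^\ast=\mathbb E[X_1\mid Y_t,C]$, with $C$ omitted in an unconditional problem. The residual $R_t$ is one patch of $f^\ast$ minus the best affine estimate of that patch from its noisy version.

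A network output $f$ induces a clean-image estimate and an excess risk,

$$
\widehat X_1=c_{\rm skip}Y_t+c_{\rm out}f,\qquad \mathcal E(f)=\mathbb E\|\widehat X_1-f^\ast\|^2,\qquad c_{\rm out}\neq0 .
$$

Image prediction and exact preconditioning have $c_{\rm skip}=0$. Noise prediction has $(c_{\rm skip},c_{\rm out})=(1,-\sigma_t)$. Velocity prediction and EDM also have $c_{\rm skip}\ne0$. A network is *exact* if $\mathcal E(f)=0$.

**Networks.** A network of width $d_h$ and depth $D$ computes

$$
z^0_m=(C_m,Y_{t,m}),\qquad u^l_m=\phi_{l,m}(z^l_m),\qquad z^{l+1}=\mathcal A_l(u^l),\qquad f=u^D, \tag{1}
$$

where $u^l_m,z^{l+1}_m\in\mathbb R^{d_h}$ for $0\le l<D$. The *patchwise maps* $\phi_{l,m}$ are arbitrary smooth functions and may differ across layers and positions. They include the embedding, the feed-forward blocks, and the output head.

The *mixing layers* have finitely many weights $\theta$. Precisely,

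$$
\mathcal A_l(u)=\mathcal P_l(u,\theta,\chi_l(u)),\qquad \partial_i\chi_l(u)=\mathcal Q_{l,i}(u,\theta,\chi_l(u)), \tag{2}
$$

for polynomial maps $\mathcal P_l,\mathcal Q_{l,i}$ and a finite vector $\chi_l$ of smooth functions. Residual softmax attention has this form, with any number of heads, positional biases, rotary embeddings, and regularized normalization: let $\chi_l$ list the attention probabilities and normalizing factors. Convolutions also have this form.

An *architecture* specifies the dimensions, the depth, and the polynomials in (2). Our upper bounds use only *single-head* networks. Their mixing layers are $u_m\mapsto u_m+V\sum_{m'}\Pi_{mm'}u_{m'}$, where positional biases determine the positive stochastic matrix $\Pi$.

**Error floors.** Consider all inputs in the unit ball. The *size* $\|f\|_q$ is the least $G\ge1$ that bounds, on these inputs, the weights $\theta$, all states, the values $\chi_l$, and the derivatives of orders $1,\dots,q$ of the patchwise maps. Every network has finite size. An architecture *has a floor* on a problem if there are $q,\kappa,c>0$ such that

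$$
\mathcal E(f)\ \ge\ c\,\|f\|_q^{-\kappa}\qquad\text{for every network with that architecture.} \tag{3}
$$

In particular, none of its networks is exact.

Some dependence on size is unavoidable. A patchwise map can quantize a noisy patch on a fine finite grid and store the cell index in one coordinate. Smooth versions of this encoding transmit the patch with arbitrarily small mean squared error.

## 3 Theory

Throughout, $d_p\ge2$, $w\ge3$, $L\ge6$, and $M\ge d_p+w$. For an integer $1\le k<w$, define

$$
D^\ast(k)=\max\Big\{2^{(L-5)/3},\ \big(\lceil w/k\rceil-2\big)^{L-2}\Big\}.
$$

### 3.1 Transmitting the noise costs exactly one patch of width

> *The width needed to compute the clean image and the width needed to carry the noise add.*

Any image predictor becomes a noise predictor if we append $d_p$ coordinates that hold $Y_{t,m}$ until the output head. To show that nothing better is possible in general, we use a clean image whose computation occupies $w$ coordinates of every patch.

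Let $N=Mw$. A *gate* $v=(j,m,i)$ has a level $j\le L$, a patch $m\le M$, and a channel $i\le w$. It applies a scalar function

$$
g_v(a)=\sum_{n\ge1}\gamma_{v,n}a^n .
$$

We choose all the coefficients $\gamma_{v,n}\in(0,1/n!)$ algebraically independent over $\mathbb Q$. This can be done one coefficient at a time, since each choice excludes only countably many values.

For $\xi\in\mathbb R^M$, let $\iota\xi\in\mathbb R^N$ place $\xi_m$ in the first channel of patch $m$. Define the gate arguments and outputs by

$$
a^1=W\iota\xi,\qquad a^{j+1}=Wg^j(a^j),\qquad F_m(\xi)=\sum_{i=1}^w g_{(L,m,i)}\big(a_{(L,m,i)}\big). \tag{4}
$$

Here $g^j$ applies the level-$j$ gates coordinatewise, and $a_v$ is the argument of gate $v$. The matrix $W$, supplied by Lemma 1, has no vanishing minor and costs one single-head layer to apply.

**Theorem 1 (Critical widths of image and noise prediction).** *Let $C$ be uniform on $[-1,1]^M$, and let $X_{1,m}=F_m(C)\,\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. Set $d_0=0$ if $c_{\rm skip}=0$, and $d_0=d_p$ otherwise. At every noise level:*

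*(a) A single-head network of width $d_0+w$ and depth $L$ is exact.*

*(b) For $1\le k<w$, every architecture of width at most $d_0+k$ and depth less than $D^\ast(k)$ has a floor.*

Taking $k=w-1$ shows that removing one coordinate raises the required depth from at most $L$ to at least $2^{(L-5)/3}$.

Each clean patch lies on a fixed line, so $\operatorname{Cov}(R_t)$ has rank at most one. The spectral formula of Kang et al. therefore gives width at most $d_p+1$ for an unrestricted representation. A layered network of subexponential depth needs $d_p+w$, which can be any large multiple of $d_p$.

The proof calls a gate *visible* when the state of a single patch locally determines its argument. Varying one high-order coefficient $\gamma_{v,n}$ shows that a network cannot account for a gate without making it visible. The same variation shows that directions carrying noise are useless for passing gate values between layers. Consequently, doubling the length of a block of layers advances the computation by at most three levels.

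### 3.2 Depth replaces width only at an exponential rate

> *A narrower network can recompute intermediate values in batches, and this is nearly optimal.*

**Theorem 2 (Exact denoising below the critical width).** *In the setting of Theorem 1, for every integer $1\le b<w$ there is an exact single-head network of width $d_0+(L+1)b+2$ and depth at most $3\lceil w/b\rceil^{L+1}$.*

For $L+3\le k<w$, take $b=\lfloor (k-2)/(L+1)\rfloor\ge k/(2L+3)$. The least depth $D_{\min}$ of an exact network of width $d_0+k$ then satisfies

$$
\big(\lceil w/k\rceil-2\big)^{L-2}\ \le\ D_{\min}\ \le\ 3\big\lceil (2L+3)w/k\big\rceil^{L+1}.
$$

For fixed $L$, the growth exponent in $w/k$ thus lies between $L-2$ and $L+1$. Image and noise prediction obey the same bounds, with the width shifted by $d_p$.

### 3.3 The separation holds at equal width without conditioning

> *For unconditional denoising, the prediction target alone can change the required depth from polynomial to exponential.*

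An unconditional denoiser is determined by the gradient of the logarithm of a Gaussian convolution. We can embed a truncation of (4) in such a density. The image predictor must then also differentiate the circuit, which roughly doubles its width.

**Theorem 3 (Unconditional separation).** *Fix $\sigma_t$, $c_{\rm skip}\neq0$, $c_{\rm out}$, and $1\le k<w$. Fix any finite set of architectures of width at most $d_p-1+k$ and depth less than $D^\ast(k)$. There is a distribution of $X_1$, with all moments finite and $\operatorname{rank}\operatorname{Cov}(R_t)\le1$, such that:*

*(a) A single-head image predictor of width $2w+1$ and depth at most $L^2$ is exact.*

*(b) Every architecture in the set has a floor under the parameterization $(c_{\rm skip},c_{\rm out})$.*

Each architecture still permits all weights and all smooth patchwise maps. Softmax Transformers of a given width, with bounded depth and head count, therefore form a finite set of architectures.

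**Corollary 4 (Exponential depth gap at a common width).** *Let $7\le d_h\le2d_p-5$ and $M\ge2d_p$. For every noise level and every $L\ge6$, there is an image distribution with an exact single-head image predictor of width $d_h$ and depth at most $L^2$. On this distribution, every noise-predicting softmax Transformer architecture of width $d_h$, with at most $d_h$ heads and depth below $2^{(L-5)/3}$, has a floor.*

## 4 Conclusion

The noise-transmission burden persists without a bottleneck and without affine recovery. In the worst case it is exactly $d_p$ coordinates, however wide the underlying image predictor is.

These results have limitations. The constants in (3) depend on the architecture and the problem, and the proof does not estimate them. It therefore gives no numerical floor at practical precision. The distributions are constructed, use at least $d_p+w$ patches, and are not models of natural images. The exact threshold is established for conditional denoising. In the unconditional case, the proved width above $d_p$ is about half the image predictor's width, and the distribution depends on the noise level and the architectures to be excluded. We report no experiments.

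## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.
- M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.
- H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.
- L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*, 2024.
- G. Kang, P. Liu, B. Qian, and X. Cheng. The noise-transmission burden of diffusion network: why image prediction can outperform noise prediction. arXiv:2610.34834, 2026.
- P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
- D. Kim. Analyzing learning-dynamics across loss and prediction choices for diffusion models. arXiv:2611.17967, 2026.
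- S. Lang. *Algebra*, revised third edition. Springer, 2002.
- T. Lengauer and R. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *J. ACM* 29, 1982.
- T. Li and K. He. Back to basics: let denoising generative models denoise. arXiv:2511.13720, 2025.
- T. Liang et al. Residual-stream burden shapes representation learning in diffusion Transformers. arXiv:2609.33895, 2026.
- T. Luo, H. Huang, and Y. Yao. What kills $v$-prediction? A patch-wise PCA perspective on pixel-space flow matching. arXiv:2611.12852, 2026.
- J. McConnell and J. Robson. *Noncommutative Noetherian Rings*. AMS, 2001.
- A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8, 1920.
- M. Paterson and C. Hewitt. Comparative schematology. *Project MAC Conference on Concurrent Systems and Parallel Computation*, 1970.
- C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
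- M. Tompa. Time-space tradeoffs for computing functions, using connectivity properties of their circuits. *J. Comput. Syst. Sci.* 20, 1980.
- A. Vitushkin and G. Henkin. Linear superpositions of functions. *Russian Math. Surveys* 22, 1967.
- B. Zheng, N. Ma, S. Tong, and S. Xie. Diffusion Transformers with representation autoencoders. arXiv:2510.11690, 2025.

## Appendix A. Proofs

We first prove the depth bound for formal power series and then convert it into an error floor. We use two standard algebraic facts.

- **(F1)** In characteristic zero, a derivation of a field extends to any extension field. A derivation that vanishes on a subfield vanishes on every element algebraic over it (Lang, 2002, Chapter VIII, §5).
- **(F2)** The ring of operators on a field generated by multiplications and finitely many commuting derivations is left Noetherian. Its associated graded ring is a quotient of a polynomial ring over the field (McConnell and Robson, 2001, §1.6).

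### A.1 The gate circuit

**Lemma 1 (A mixing matrix realized by one head).** *There is a rational matrix $W=B(K\otimes I_w)A$ all of whose minors are nonzero. Here $A$ and $B$ are block diagonal, with one $w\times w$ block per patch. One single-head layer, followed by patchwise scaling, applies $K$ or $K^\top$ to any chosen channels and leaves the others unchanged.*

*Proof.* Each minor is a nonzero polynomial in the entries of an $M\times M$ matrix. We can therefore choose a rational $K$ with positive entries and no vanishing minor, so close to $I$ that it is strictly diagonally dominant by rows and columns. Rescale each row of $K$ to have sum $2$. The result is $I+\Pi$ with $\Pi$ positive and stochastic. The same holds for $K^\top$. Taking $V$ to be a coordinate projection proves the last assertion.

Now fix a row set and a column set of $W$ of equal size. List each set patch by patch, and assign its $s$-th element to channel $s \bmod w$. Elements in one patch receive distinct channels, so permutation blocks in $A$ and $B$ realize these assignments. Every channel receives equally many rows and columns. For this choice, the minor is, up to sign, a product of minors of $K$.

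Every minor of $W$ is thus a nonzero polynomial in the entries of $A$ and $B$. Choose a rational point at which none vanishes. ∎

**Lemma 2 (Independent gate arguments).** *Any $M$ distinct gate arguments $a_v$ have linearly independent gradients at $\xi=0$.*

*Proof.* Let $J_j$ be the $N\times M$ Jacobian of $a^j$ at $0$. Then $J_1=W\iota$ and $J_{j+1}=W\Gamma_jJ_j$, where $\Gamma_j$ is diagonal and lists the coefficients $\gamma_{v,1}$ at level $j$. We show by induction that any set of at most $M$ rows from $J_1,\dots,J_j$ is independent. Lemma 1 gives the case $j=1$.

Take a set $T$ of $b\ge1$ rows of $J_{j+1}$, together with at most $M-b$ earlier rows. Choose an $M\times b$ matrix $Z$ of rank $b$ annihilated by the earlier rows. Its entries can be taken in the field generated by the coefficients at levels below $j$. Since $J_j$ has rank $M$, the matrix $J_jZ$ has rank $b$. The Cauchy–Binet formula gives

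$$
\det (J_{j+1}Z)_{T,\cdot}=\sum_{|T'|=b}\det W_{T,T'}\ \det (J_jZ)_{T',\cdot}\prod_{v\in T'}\gamma_{v,1}.
$$

The monomials are distinct and some coefficient is nonzero. Algebraic independence makes the determinant nonzero. The new rows are therefore independent modulo the earlier ones. ∎

### A.2 A depth bound for formal networks

Split the network input into *signal variables* $\xi\in\mathbb R^M$ and *noise variables* $\nu$. We treat two formal targets $f^\circ$ together.

In the conditional case, $\xi=C$, $\nu=Y_t$, the number $d_0$ is as in Theorem 1, and

$$
c_{\rm out}f^\circ_m=F_m(\xi)\,\mathbf e_1-c_{\rm skip}Y_{t,m}. \tag{5}
$$

In the unconditional case, $Y_{t,m}=(\xi_m,\nu_m)$, $c_{\rm skip}\ne0$, and $d_0=d_p-1$. With $Q=\sum_mF_m$ and a parameter $\alpha\ne0$,

$$
c_{\rm out}f^\circ_m=\Big(\frac{\xi_m}{1+\sigma_t^2}+\sigma_t^2\,\frac{\alpha\,\partial_{\xi_m}Q}{1+\alpha Q}\Big)\mathbf e_1-c_{\rm skip}Y_{t,m}. \tag{6}
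$$

In both cases, $\partial f^\circ/\partial\nu$ has rank $Md_0$.

Let $\mathbb F\supset\mathbb R$ be any field, and allow $\alpha\in\mathbb F\setminus\{0\}$. A *formal network* is a composition (1) of formal power series over $\mathbb F$ without constant terms, subject to two conditions. Its output is $f^\circ-f^\circ(0)$. The coefficients of its mixing layers lie in a subfield $\mathbb F_0$ that is finitely generated over $\mathbb Q$. We enlarge $\mathbb F_0$ to contain $\sigma_t,c_{\rm skip},c_{\rm out}$, and $\alpha$.

For the rest of this subsection, fix a formal network of width at most $d_0+k$, where $1\le k<w$. Let $\mathbb K$ be the fraction field of $\mathbb F[[\xi,\nu]]$. All ranks and spans are over $\mathbb K$. A *vector field* is a $\mathbb K$-linear combination of the partial derivatives. Every layer satisfies

$$
\dim z^l-\operatorname{rank}\frac{\partial z^l}{\partial\nu}\ \le\ S:=Mk\ <\ N, \tag{7}
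$$

where $\dim z^l$ is the number of entries of $z^l$. For $l\ge1$, the chain rule shows that the rank is at least $Md_0$. For $l=0$, the left side equals $M$.

A *cell* is a pair $\tau=(l,m)$. Define

$$
\mathbb K_\tau=\{f\in\mathbb K:\ df\in\operatorname{span}(dz^l_m)\}.
$$

Equivalently, $f\in\mathbb K_\tau$ if every vector field that annihilates $z^l_m$ also annihilates $f$. By the chain rule, the entries of $u^l_m$ lie in $\mathbb K_\tau$.

A gate $v$ is *visible* at $\tau$ if $a_v\in\mathbb K_\tau$. For an interval $I\subset\{0,\dots,D\}$ of layers, let $E(I)$ be the set of gates visible at some cell of $I$. An *$I$-space* is a finite sum $\sum_s\lambda_s\mathbb K_{\tau_s}$, with $\lambda_s\in\mathbb K$ and cells $\tau_s$ in $I$. Sums and $\mathbb K$-multiples of $I$-spaces are again $I$-spaces.

Let $\Delta$ be the set of derivations of $\mathbb F$ that vanish on $\mathbb F_0$. Each acts coefficientwise on power series, extends to $\mathbb K$, and commutes with the partial derivatives.

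**Lemma 3 (Varying one coefficient).** *For every gate $v$ and all large $n$, some $\delta_{v,n}\in\Delta$ maps $\gamma_{v,n}$ to $1$ and all other gate coefficients to $0$. Moreover,*

$$
\delta_{v,n}a_{v'}=H_{v'v}\,a_v^n,
$$

*where $H_{v'v}\in\mathbb K$ does not depend on $n$. This entry is zero unless $v'$ has higher level than $v$. Between consecutive levels, $H$ equals $W$.*

*Proof.* Let $\Gamma$ be the set of gate coefficients. Among finitely many generators of $\mathbb F_0$, choose a maximal subset $\Theta$ that is algebraically independent over $\mathbb Q(\Gamma)$. All the generators are algebraic over $\mathbb Q(\Gamma_0,\Theta)$ for some finite $\Gamma_0\subset\Gamma$. For $\gamma_{v,n}\notin\Gamma_0$, extend $\partial/\partial\gamma_{v,n}$ from $\mathbb Q(\Gamma,\Theta)$ to $\mathbb F$. By (F1), the extension exists and vanishes on $\mathbb F_0$.

This derivation annihilates the rational matrix $W$ and all arguments up to the level of $v$. Among the gate outputs at that level, it maps $g_v(a_v)$ to $a_v^n$ and the others to $0$. The chain rule in (4) gives the formula. ∎

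The next lemma says that finitely many cells cannot reproduce these variations of an invisible gate.

**Lemma 4 (Invisible arguments).** *Let $\mathcal N$ be an $I$-space, let $v\notin E(I)$, and let $\pi$ be a nonzero polynomial over $\mathbb K$. Then $\pi(n)a_v^n\in\mathcal N$ for only finitely many positive integers $n$.*

*Proof.* We construct a differential operator that annihilates $\mathcal N$, and then apply it to $\pi(n)a_v^n$.

Write $a=a_v$. Since $da\ne0$, we can name the input variables $x_1,x_2,\dots$ so that $\partial_1a\neq0$. Set

$$
Z_1=(\partial_1a)^{-1}\partial_1,\qquad Z_i=\partial_i-(\partial_ia)Z_1\quad(i\ge2).
$$

These vector fields are dual to $da,dx_2,dx_3,\dots$. Their commutators are vector fields annihilating $a,x_2,x_3,\dots$, so they commute. Let $\mathcal D$ be the operator ring generated by $\mathbb K$ and the $Z_i$ with $i\ge2$. Then $[Z_1,\mathcal D]\subset\mathcal D$.

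Write $\mathcal N=\sum_{s=1}^r\lambda_s\mathbb K_{\tau_s}$ with all $\lambda_s\ne0$. Since $a\notin\mathbb K_{\tau_s}$, some vector field $X_s$ annihilates $\mathbb K_{\tau_s}$ and has $X_sa=1$. Thus $X_s-Z_1\in\mathcal D$. Every $f\in\lambda_s\mathbb K_{\tau_s}$ satisfies $X_sf=(X_s\lambda_s/\lambda_s)f$. Hence $Z_1f=A_sf$ for a fixed $A_s\in\mathcal D$. By induction, $Z_1^pf=A_{s,p}f$, where

$$
A_{s,0}=1,\qquad A_{s,p+1}=[Z_1,A_{s,p}]+A_{s,p}A_s\in\mathcal D .
$$

By (F2), the left module $\mathcal D^r$ is Noetherian. One of the vectors $(A_{s,P})_{s\le r}$ is therefore a left combination of the preceding ones, say with coefficients $B_0,\dots,B_{P-1}\in\mathcal D$. It follows that

$$
\mathcal L=Z_1^P-\sum_{p<P}B_pZ_1^p
$$

annihilates $\mathcal N$.

Let operators act on the coefficients of $\pi$. Since $Z_1a=1$ and $Z_ia=0$ for $i\ge2$,

$$
Z_1\big(\pi(n)a^n\big)=\Big((Z_1\pi)(n)+\frac{n\,\pi(n)}{a}\Big)a^n,\qquad B\big(\pi(n)a^n\big)=(B\pi)(n)\,a^n\quad(B\in\mathcal D).
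$$

The first operation raises the degree in $n$ by exactly one, and the second does not raise it. Thus $\mathcal L(\pi(n)a^n)=\tilde\pi(n)a^n$ for a nonzero polynomial $\tilde\pi$ of degree $P+\deg\pi$. It has finitely many integer roots. ∎

**Lemma 5 (Tracing a variation through an interval).** *Let $I$ begin at layer $l_0$, and let $f\in\mathbb K_\tau$ for a cell $\tau$ of $I$. There are a row vector $\beta$ over $\mathbb K$ and an $I$-space $\mathcal N$ such that*

$$
df=\beta\,dz^{l_0},\qquad \delta f-\beta\,\delta z^{l_0}\in\mathcal N\quad\text{for every }\delta\in\Delta. \tag{8}
$$

*Proof.* First consider one cell $\tau$. Choose entries $z_1,\dots,z_r$ of its state whose differentials form a basis of its span, and write $df=\sum_s\beta_s\,dz_s$. We claim that

$$
\delta f-\sum_s\beta_s\,\delta z_s\in\mathbb K_\tau. \tag{9}
$$

Let $X$ be a vector field annihilating all the $z_s$. Equality of mixed partial derivatives gives $\sum_sd\beta_s\wedge dz_s=0$. Contracting with $X$ gives $\sum_s(X\beta_s)\,dz_s=0$, so every $X\beta_s$ vanishes. Next, apply $\delta$ to the identities $\partial_if=\sum_s\beta_s\partial_iz_s$ and contract with $X$. This gives $X\delta f=\sum_s\beta_sX\delta z_s$. Hence $X$ annihilates the expression in (9), proving the claim.

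Now induct over the layers of $I$. The entries of $z^{l_0}$ satisfy (8). If the entries of $z^l$ do, then (9) gives (8) for every element of every $\mathbb K_{(l,m)}$. This includes the entries of $u^l$. Finally, $\delta$ annihilates the coefficients of $\mathcal A_l$, so

$$
dz^{l+1}=\mathcal A_l'(u^l)\,du^l,\qquad \delta z^{l+1}=\mathcal A_l'(u^l)\,\delta u^l .
$$

The entries of $z^{l+1}$ therefore satisfy (8) as well. ∎

**Lemma 6 (Every interval has a frontier).** *For an interval $I$, let $E_j$ and $U_j$ be the level-$j$ gates inside and outside $E(I)$. There is a level $h(I)\in\{1,\dots,L\}$ such that*

$$
\sum_{j<h(I)}|U_j|+\sum_{j>h(I)}|E_j|\ \le\ S. \tag{10}
$$

*Proof.* Write $E=E(I)$, and let $U$ be its complement. We bound the rank of $H_{E,U}$ from above and below.

For each $v'\in E$, apply Lemma 5 to $a_{v'}$ to obtain a row $\beta_{v'}$. Gate arguments do not depend on $\nu$, so $\beta_{v'}\,\partial z^{l_0}/\partial\nu=0$. By (7), these rows span a space of dimension at most $S$. This is the step in which the transmitted noise reduces the usable width.

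Suppose that $\sum_{v'\in E}\omega_{v'}\beta_{v'}=0$. By (8), the elements $\sum_{v'}\omega_{v'}\delta a_{v'}$ lie in a single $I$-space as $\delta$ ranges over $\Delta$. Take $\delta=\delta_{v,n}$ with $v\in U$. That space then contains $(\sum_{v'}\omega_{v'}H_{v'v})\,a_v^n$ for all large $n$. Lemma 4 forces $\sum_{v'}\omega_{v'}H_{v'v}=0$.

Every linear relation among the rows $\beta_{v'}$ is thus a relation among the rows of $H_{E,U}$. Hence $\operatorname{rank}H_{E,U}\le S$.

By Lemma 3, the submatrix with rows $E_2,\dots,E_L$ and columns $U_1,\dots,U_{L-1}$ is block triangular. Its diagonal blocks are $W_{E_{j+1},U_j}$, and they have full rank by Lemma 1. Therefore

$$
\sum_{j=1}^{L-1}\min\{|U_j|,|E_{j+1}|\}\le S .
$$

In each term, select an entry attaining the minimum. If term $j-1$ selects $|E_j|$ and term $j$ selects $|U_j|$, these two terms sum to $N>S$, which is impossible. The terms selecting $|U_j|$ must form an initial segment $j<h$. This is (10). ∎

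**Lemma 7 (Depth of a formal network).** *The formal network has depth $D\ge D^\ast(k)$.*

*Proof.* We show that the frontier of the whole network is $L$, that the frontier of one layer is at most $2$, and that frontiers grow slowly under unions.

*The whole network.* Take $I=\{0,\dots,D\}$. Since $\delta z^0=0$, Lemma 5 places the variations of all output entries in one $I$-space. Let $v$ be a gate at level $L$, and let $n\ge2$ be large.

For target (5), the first output coordinate in the patch of $v$ has variation $a_v^n/c_{\rm out}$ under $\delta_{v,n}$. For target (6), choose $m$ with $\partial_{\xi_m}a_v\ne0$, using Lemma 2. The first output coordinate of patch $m$ has variation

$$
\frac{\sigma_t^2\alpha}{c_{\rm out}}\ \partial_{\xi_m}\frac{a_v^n}{1+\alpha Q}=\pi(n)\,a_v^n ,
$$

where $\pi$ has degree one. In either case, Lemma 4 gives $v\in E(I)$. Thus $|E_L|=N>S$, and (10) forces $h(I)=L$.

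*One layer.* Each cell has fewer than $M$ entries. By Lemma 2, it sees fewer than $M$ gates, and their differentials are independent. These differentials have no $d\nu$ component. If cell $(l,m)$ sees $s_m$ gates, it follows that

$$
\operatorname{rank}(\partial z^l_m/\partial\nu)\le\dim z^l_m-s_m .
$$

Summing over $m$ and using (7) gives $|E(\{l\})|\le S$. By (10), the frontier $h$ of this layer satisfies $(h-1)N\le2S$. Hence $h\le2$, and $h=1$ if $2S<N$.

*Unions.* Suppose that $I$ is a union of at most $r$ intervals with frontiers at most $h'$. By (10), $E(I)$ has at most $rS$ gates above level $h'$. Applying (10) to $I$ shows that it has at least $(h(I)-1-h')N-S$ such gates. Therefore

$$
(h(I)-1-h')\,N\le(r+1)S. \tag{11}
$$

With $r=2$, this gives $h(I)\le h'+3$. An interval of at most $2^i$ layers thus has frontier at most $2+3i$. If $D<2^{(L-5)/3}$, take $i=\lceil(L-5)/3\rceil$. Then $D+1\le2^i$ and $2+3i\le L-1$, a contradiction.

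For the second bound, let $r=\lceil w/k\rceil-2$. We may assume $r\ge2$, since otherwise the first bound is stronger. Then $(r+1)S<N$. Single layers have frontier $1$, and (11) gives $h(I)\le h'+1$. An interval of at most $r^{L-2}$ layers has frontier at most $L-1$. Hence $D\ge r^{L-2}$. ∎

### A.3 From formal networks to error floors

**Lemma 8 (A finite obstruction).** *Fix $\sigma_t,c_{\rm skip},c_{\rm out}$, one of the targets (5) and (6), and an architecture of width at most $d_0+k$ and depth less than $D^\ast(k)$. There is an integer $q$, independent of $\alpha$, such that the architecture has a floor on every problem satisfying the following conditions.*

*(i) The input has a density bounded below on the unit ball.*

*(ii) The required output $(f^\ast-c_{\rm skip}Y_t)/c_{\rm out}$ is smooth and agrees with $f^\circ$ to order $q$ at the origin, for some real $\alpha\ne0$ in case (6).*

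*Proof.* Introduce the following indeterminates:

- one for each Taylor coefficient of positive order of each patchwise map;
- one for each entry of $(u,\theta,\chi_l(u))$ at the base point of each mixing layer;
- two more, $\alpha$ and $\alpha'$.

By (2), every Taylor coefficient of a mixing layer is a polynomial in the finitely many indeterminates of the second kind. The coefficients of these polynomials lie in the field generated by the coefficients of $\mathcal P_l$ and $\mathcal Q_{l,i}$.

Each Taylor coefficient of positive order of $f-f^\circ$ is then a real polynomial $p_s$ in the indeterminates. Consider the ideal generated by all the $p_s$ and by $\alpha\alpha'-1$. If it were proper, the quotient by a maximal ideal containing it would be a field $\mathbb F\supset\mathbb R$. The images of the indeterminates would define a formal network over $\mathbb F$, contradicting Lemma 7. Hence there is a finite polynomial identity

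$$
1=h_0\cdot(\alpha\alpha'-1)+\sum_{s}h_s\,p_s. \tag{12}
$$

Let $q$ be the largest Taylor order among the $p_s$ that occur.

Now take a real network, and put $G=\|f\|_{q+1}$. Let $e$ be its output minus the required output, and let $e_q$ be the degree-$q$ Taylor polynomial of $e$ at $0$. The constants below depend only on the architecture and the problem.

Evaluate (12) at this network's Taylor data. Each $h_s$ involves finitely many indeterminates, so after enlarging $q$ we may assume that $G$ bounds all the network data occurring in (12). The values $h_s$ are then bounded by a polynomial in $G$. By (ii), some coefficient of $e_q$ has modulus at least $c_1G^{-\kappa_1}$. After increasing $\kappa_1$, the chain rule and Taylor's theorem also give

$$
\|e(x)-e_q(x)\|\le C_1G^{\kappa_1}\|x\|^{q+1}\qquad(\|x\|\le1).
$$

Norms on polynomials of degree at most $q$ are equivalent. The root mean square of $e$ on the ball of radius $\rho\le1$ is therefore at least

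$$
c_2G^{-\kappa_1}\rho^q-C_1G^{\kappa_1}\rho^{q+1}.
$$

Choose $\rho=c_3G^{-2\kappa_1}$, with $c_3$ small enough that the second term is at most half the first. Since $\mathcal E(f)=c_{\rm out}^2\,\mathbb E\|e\|^2$, condition (i) gives (3). ∎

### A.4 Conditional denoising

#### A.4.1 Proof of Theorem 1

The clean image is a function of $C$, so $f^\ast_m=F_m(C)\mathbf e_1$.

For (a), evaluate (4) in $w$ channels. By Lemma 1, each multiplication by $W$ uses one single-head layer. The factors $A$ and $B$, the gates, and the final sum are patchwise. If $c_{\rm skip}\ne0$, keep $Y_{t,m}$ in $d_p$ further channels and let the output head form (5).

For (b), the required output is the smooth function (5). The density of $(C,Y_t)$ is bounded below on the unit ball. Lemma 8 applies. ∎

#### A.4.2 Proof of Theorem 2

Split the $w$ channels of the circuit into $r=\lceil w/b\rceil\ge2$ batches of size at most $b$. Each patch stores its $d_0$ transmitted coordinates, $C_m$, and an accumulator for $F_m$. It also has one scratch register and $L$ level registers, each of size $b$.

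We describe a routine that writes a prescribed batch of $a^j$ into register $j$, in all patches at once, and does not disturb higher registers. For $j\ge2$, clear register $j$. For each batch of level $j-1$, call the routine recursively and apply the gates. Then add that batch's contribution through $W=B(K\otimes I_w)A$ to register $j$.

This addition takes $r$ mixing layers. For each batch of intermediate channels, apply the relevant block of $A$ and write the result into the scratch register. Apply $K$ there, and accumulate through the relevant block of $B$. For $j=1$, perform the same addition starting from $\iota C$.

The number $T_j$ of mixing layers satisfies $T_1=r$ and $T_j=r(T_{j-1}+r)$. Hence

$$
T_j/r^j=1+\sum_{i=2}^jr^{2-i}\le3 .
$$

Calling the routine for all $r$ batches of level $L$ accumulates $F_m$ within $3r^{L+1}$ layers. The output head forms (5). ∎

### A.5 Unconditional denoising

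#### A.5.1 Proof of Theorem 3

We construct a distribution whose denoiser matches (6) to high order, and then compute that denoiser by backpropagation.

*The distribution.* Let $q$ be the largest integer given by Lemma 8 over the finite set of architectures. Truncate every gate at degree $q+1$, and let $\bar Q$ be the resulting polynomial version of $Q$. It agrees with $Q$ to order $q+1$. Choose $J$ with $2J>\max\{\deg\bar Q,q+1\}$.

For independent standard Gaussian vectors $\zeta,\zeta'\in\mathbb R^M$, define an operator on polynomials by

$$
(\mathcal T\pi)(\xi)=\mathbb E[\pi(\zeta)\mid\zeta+\sigma_t\zeta'=\xi]=\mathbb E\,\pi\Big(\frac{\xi}{1+\sigma_t^2}+\frac{\sigma_t\zeta'}{\sqrt{1+\sigma_t^2}}\Big).
$$

It multiplies the top homogeneous part by a positive constant, so it is a bijection. The polynomial $\pi=\mathcal T^{-1}(\bar Q+\|\xi\|^{2J})$ has a positive multiple of $\|\xi\|^{2J}$ as its top part and is therefore bounded below. Choose $\alpha>0$ with $1+\alpha\pi\ge1/2$. This order of choices is allowed because $q$ does not depend on $\alpha$.

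Give the first coordinates of the clean patches the joint density proportional to $(1+\alpha\pi(x))e^{-\|x\|^2/2}$, and set all other coordinates to zero. All moments are finite. Each clean patch lies on a fixed line, so $\operatorname{Cov}(R_t)$ has rank at most one.

The first coordinates $\xi$ of the noisy patches have density proportional to

$$
P(\xi)\exp\Big(-\frac{\|\xi\|^2}{2(1+\sigma_t^2)}\Big),\qquad P=1+\alpha\big(\bar Q+\|\xi\|^{2J}\big)\ge\tfrac12 .
$$

The remaining noisy coordinates are independent Gaussians. Tweedie's formula gives

$$
f^\ast_m=\Big(\frac{\xi_m}{1+\sigma_t^2}+\sigma_t^2\,\frac{\partial_{\xi_m}P}{P}\Big)\mathbf e_1. \tag{13}
$$

The required output agrees with (6) to order $q$, and the input density is positive and continuous. Lemma 8 proves (b).

*The image predictor.* Use one channel for $\xi_m$, $w$ channels for forward evaluation, and $w$ channels for adjoints. For the truncated circuit, the adjoints $r^j=\partial\bar Q/\partial a^j$ satisfy

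$$
r^L=(g^L)'(a^L),\qquad r^j=(g^j)'(a^j)\odot W^\top r^{j+1},\qquad \nabla\bar Q=\iota^\top W^\top r^1 .
$$

For $j=L,\dots,1$, recompute $a^j$ from $\xi$ in $j$ layers, form $r^j$ patchwise, and apply $W^\top$ in one more layer. After $L(L+3)/2$ layers, patch $m$ holds $\partial_{\xi_m}\bar Q$.

Another $L$ layers give each patch its summand of $\bar Q$. One uniform-attention layer then writes the averages of these summands and of the $\xi_m^2$ into two empty channels. This step uses six channels in total, and $6\le 2w+1$.

Each patch now knows $\xi_m$, $\partial_{\xi_m}\bar Q$, $\bar Q$, and $\|\xi\|^2$. The output head evaluates (13), using a smooth function that equals $1/P$ for $P\ge1/2$. The depth is $L(L+5)/2+1\le L^2$, which proves (a). ∎

#### A.5.2 Proof of Corollary 4

Take $w=\lfloor(d_h-1)/2\rfloor$ and $k=w-1$. Then $3\le w\le d_p$ and $2w+1\le d_h$. The assumption $d_h\le2d_p-5$ gives $d_h\le d_p+w-2=d_p-1+k$. Apply Theorem 3 to the finitely many architectures in the statement, and pad the image predictor with unused channels. ∎

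## Appendix B. Related literature

**Prediction targets and width.** Li and He (2025) demonstrate the advantage of image prediction in Transformers with large patches. Zheng et al. (2025) derive a floor from the rank of the output map. Kang et al. (2026) and Kim (2026) derive floors from the rank of the input map. Liang et al. (2026) and Luo et al. (2026) give evidence that carrying the noisy input competes with other computation in the backbone.

The closest earlier result is the width theorem of Kang et al., from whom we take the term *noise-transmission burden* and the common form for preconditioned predictors. Our theorems are consistent with theirs, because their representation may be any function of the whole image. To our knowledge, Theorem 1 and Corollary 4 are the first depth separations between prediction targets at widths above the patch dimension.

**Lower bounds for Transformers.** Treating feed-forward blocks as arbitrary functions is a common idealization. With bounded precision, Sanford et al. (2024) obtain depth lower bounds conditional on a conjecture about parallel computation, and Chen et al. (2024) obtain unconditional bounds for causal Transformers. We allow bidirectional attention and replace bounded precision by smoothness. Measuring information by the rank of a smooth map follows Abelson (1980). Reserving coordinates for a copy of the input is the register construction used by Kidger and Lyons (2020).

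**Pebbling and borrowed memory.** Paterson and Hewitt (1970) study memory requirements for programs that may only call their gates as black boxes. Interval arguments for highly connected circuits appear in Tompa (1980). Lengauer and Tarjan (1982) prove exponential tradeoffs for stacks of superconcentrators. Circuit (4), the counting in Lemma 7, and the recomputation in Theorem 2 follow that tradition.

Such bounds do not automatically apply to general computation. Ben-Or and Cleve (1992), Buhrman et al. (2014), and Cook and Mertz (2024) compute in memory that is already occupied, and the last work uses this to beat pebbling. Lemmas 4–6 supply the additional step needed here. They show that arbitrary smooth patchwise maps obey a pebbling-type constraint, with the transmitted noise subtracted from the available memory.

**Smooth superpositions.** Obstructing a representation through differential equations goes back to work on Hilbert's thirteenth problem, including Ostrowski (1920). Sums of functions of fixed inner maps with fixed multipliers, which our $I$-spaces formalize, were studied by Vitushkin and Henkin (1967). Algebraically independent coefficients are a standard device in algebraic complexity. The Noetherian step in Lemma 4 is the usual elimination argument for a noncharacteristic direction of a differential system. We use these tools to locate gate evaluations within a network, which turns a representation obstruction into a bound on depth.
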